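# How far the square loss bound extends to vector-valued outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider on-line prediction with $N\ge2$ experts when the outcomes and the experts' predictions lie in a convex body of diameter $R$ in a finite-dimensional normed space, and the loss is the squared norm of the error. The criterion is the worst-case regret over sequences of unrestricted length. On the line, Kivinen and Warmuth showed that the bound $\frac12R^2\ln N$ for binary outcomes also holds for continuous ones. In any norm, a weighted average of the experts achieves $2R^2\ln N$. We show that in every dimension at least two, for a typical norm in the sense of Baire category, the larger bound is exactly optimal for all bodies and all $N$. Among polyhedral norms, only the maximum norm keeps the constant $1/2$, up to isometry. Every other one has constant $2$ on some body and at least $9/8$ on its unit ball, and $9/8$ is sharp. On the unit ball of the $q$-norm, the constant is $1/2$ in all dimensions if $3/2\le q\le2$, but it tends to $2$ with the dimension for every finite $q>2$.

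## 1 Introduction

We study on-line prediction of vectors. In each trial, $N$ experts propose points of a convex set of diameter $R$. The learner then makes its own prediction, and an outcome from the set is revealed. Everyone is charged the squared norm of their error. The learner's regret is its total loss minus that of the best expert. We write the best regret that can be guaranteed over all finite sequences of trials as $\kappa R^2\ln N$, and we ask how $\kappa$ depends on the norm.

For binary outcomes, Vovk [2] obtained the constant $1/2$. Kivinen and Warmuth [1] showed that the same algorithm keeps this constant when the outcomes fill an interval, and a matching lower bound followed in [3]. Predicting with a weighted average of the experts is simpler, but gives the constant $2$ [4]. Thus on the line, choosing the prediction with care improves the bound by a factor of four.

Work on vector outcomes has mostly used Euclidean geometry. Vovk [5] proved the constant $2$ for Euclidean balls and expected $1/2$ to hold. Vovk and Zhdanov [6] obtained the optimal constant $1/2$ when the outcomes are the vertices of a regular Euclidean simplex. Korotin, V'yugin and Burnaev [7] transferred scalar bounds to sums and integrals of scalar losses, and Paris [8] extended the averaging argument to spaces of nonpositive curvature. There are also general characterizations of the optimal constant by convexity and curvature conditions [9, 10]. We know of no evaluation of them for squared non-Euclidean norms that narrows the range $1/2\le\kappa\le2$.

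We show that the factor of four is usually lost in full once the dimension $n$ is at least two. Theorem 7 treats all polyhedral norms. If the unit ball is a parallelotope, then $\kappa=1/2$. Otherwise $\kappa=2$ for some body, and $\kappa\ge9/8$ for the unit ball, with equality for the regular hexagon. Theorem 13 shows that for a dense $G_\delta$ set of norms, $\kappa=2$ for every convex body and every $N\ge2$. For these norms no algorithm has a better worst-case regret than the weighted average.

For the unit ball of the $q$-norm on $\mathbb R^n$ we obtain the following.

| Exponent | Constant $\kappa$ |
|---|---|
| $q=1$ | exactly $2$ for $n\ge3$ |
| $1<q<3/2$ | bounded away from $2$, uniformly in $n$ |
| $3/2\le q\le2$ | exactly $1/2$ for all $n$ |
| $2<q<\infty$ | above $1/2$ for $n\ge2$, with limit $2$ as $n\to\infty$ |
| $q=\infty$ | exactly $1/2$ for all $n$ |

So the bound of [1] holds on a whole interval of exponents, and the constant jumps immediately above $q=2$. We claim no novelty for $q=2$ or $q=\infty$.

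Our lower bounds concern the supremum over all sequence lengths, and we do not study the running time needed for the upper bounds. The exact constant for $1<q<3/2$ remains open. For $n\ge3$ it tends to $2$ as $q\downarrow1$, but we do not know the smallest exponent at which it equals $1/2$.

## 2 Basic notions

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with unit ball $B$. A *body* is a compact convex set with nonempty interior. Throughout, $S$ is a body, $R$ is its diameter in the given norm, and $N\ge2$.

At trial $t$ the learner sees the experts' predictions $x_{t,1},\dots,x_{t,N}\in S$, predicts $\hat y_t\in\mathbb R^n$, and receives the outcome $y_t\in S$. Its regret after $T$ trials is

$$\sum_{t=1}^T\|y_t-\hat y_t\|^2-\min_i\sum_{t=1}^T\|y_t-x_{t,i}\|^2 .$$

Let $V_{N,T}(S)$ be the infimum, over learners, of the worst-case regret after $T$ trials. Define

$$V_N(S)=\sup_T V_{N,T}(S),\qquad \kappa_N(S)=\frac{V_N(S)}{R^2\ln N}.$$

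Enlarging $S$ cannot decrease $V_N(S)$. Translations, dilations and linear isometries leave $\kappa_N(S)$ unchanged.

For a probability vector $\mu$ and numbers $a_j$, we write $E_\mu[a]=\sum_j\mu_ja_j$.

## 3 Framework for the bounds

We use Vovk's exponential weights [2] for both upper and lower bounds. Fix $c>0$. Let $v_{t,i}$ be proportional to $\exp(-\sum_{s<t}\|y_s-x_{s,i}\|^2/c)$, with $\sum_iv_{t,i}=1$. For weights $v_i$ and predictions $x_i$, put

$$\Delta(y)=-c\ln\sum_iv_i\exp\bigl(-\|y-x_i\|^2/c\bigr),$$

and let $\Delta_t$ be this function at trial $t$. The normalizing factors telescope, so for every expert $i$,

$$\sum_{t=1}^T\Delta_t(y_t)=\sum_{t=1}^T\|y_t-x_{t,i}\|^2+c\ln(Nv_{T+1,i}).\tag{3.1}$$

Adapting the terminology of [1], call $S$ *$c$-realizable* if for all weights and all $x_i\in S$ there is a $\hat y$ with $\|y-\hat y\|^2\le\Delta(y)$ for every $y\in S$. By (3.1), this implies $V_N(S)\le c\ln N$. The property is preserved when $c$ grows, because $\Delta(y)$ is nondecreasing in $c$. The scalar result [1, Examples 4 and 8] states that an interval of length $R$ is $R^2/2$-realizable.

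**Example 1.** The averaging argument of [4] works in every norm. The function $h(s)=\exp(-s^2/(2R^2))$ is decreasing and concave on $[0,R]$. Hence $\hat y=\sum_iv_ix_i$ satisfies

$$h(\|y-\hat y\|)\ge h\Bigl(\sum_iv_i\|y-x_i\|\Bigr)\ge\sum_iv_ih(\|y-x_i\|).$$

Thus $S$ is $2R^2$-realizable, and $\kappa_N(S)\le2$. □

**Example 2.** For the maximum norm, apply the scalar result to each coordinate $k$, with $c=R^2/2$ and the same weights. For $y\in S$ this gives

$$(y_k-\hat y_k)^2\le-c\ln\sum_iv_ie^{-(y_k-x_{i,k})^2/c}\le\Delta(y).$$

Taking the maximum over $k$ shows that $\kappa_N(S)\le1/2$. □

For lower bounds we draw independent outcomes and place the experts close to the best fixed prediction, as in [3]. That a failure of realizability yields a bound for each fixed $N$ is due to Vovk [9] and Watkins (see [6, Appendix A]). We give a direct proof of the form we need.

**Lemma 3.** *Let $\mu$ be a distribution on finitely many points $y_j\in S$, and let $p$ minimize $\sum_j\mu_j\|y_j-p\|^2$ over $\mathbb R^n$. Suppose that $p+su\in S$ for all small $|s|$, and that*

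$$\|y_j-p-su\|=D_j-g_js+o(s^2)\qquad(s\to0)\tag{3.2}$$

*for every $j$, where $E_\mu[g^2]>0$. Then*

$$V_N(S)\ge2\,\frac{E_\mu[D^2g^2]}{E_\mu[g^2]}\,\ln N .$$

**Proof.** Take any $c$ with $0<c<2E_\mu[D^2g^2]/E_\mu[g^2]$. By (3.2),

$$\exp\frac{D_j^2-\|y_j-p-su\|^2}{c}=1+\frac{2D_jg_j}{c}s+\Bigl(\frac{2D_j^2g_j^2}{c^2}-\frac{g_j^2}{c}\Bigr)s^2+o(s^2).$$

Let $x_i=p+\varepsilon a_iu$, where $|a_i|\le1$ and $\sum_iv_ia_i=0$, and put $\sigma^2=\sum_iv_ia_i^2$. The linear terms cancel in the weighted sum, so

$$\Delta(y_j)=D_j^2-\bigl(2D_j^2g_j^2/c-g_j^2+o(1)\bigr)\varepsilon^2\sigma^2$$

as $\varepsilon\to0$, uniformly in $v$ and $a$. We can therefore fix $\varepsilon,\beta>0$ such that all these $x_i$ lie in $S$ and

$$\sum_j\mu_j\Delta(y_j)\le E_\mu[D^2]-\beta\sigma^2.\tag{3.3}$$

At trial $t$, let $m_t\ge1/N$ be the largest weight. Set $a_i=1-m_t$ for one expert of that weight, and $a_i=-m_t$ for the others. Then $\sum_iv_{t,i}a_i=0$ and $\sigma_t^2=m_t(1-m_t)$. In particular,

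$$-\ln m_t\le(1-m_t)/m_t\le N^2\sigma_t^2.$$

Draw the outcomes independently from $\mu$. By the choice of $p$, any learner has conditional expected loss at least $E_\mu[D^2]$ at each trial. By (3.1) and (3.3), its expected regret after $T$ trials is at least

$$c\ln N+\beta\sum_{t=1}^TE[\sigma_t^2]-cN^2E[\sigma_{T+1}^2].$$

This expression does not depend on the learner. If the series diverges, the expression tends to infinity. Otherwise its last term tends to zero. In either case $V_N(S)\ge c\ln N$. □

**Example 4.** Let $\mu$ be uniform on two points of $S$ at distance $R$. Let $p$ be their midpoint, and let $u$ be a unit vector along the segment between them. The triangle inequality shows that $p$ is a minimizer. Here $D_j=R/2$ and $g_j=\pm1$, so $\kappa_N(S)\ge1/2$ in every norm. □

For upper bounds we need a converse. The next lemma is a one-sided version of the curvature criterion of van Erven, Reid and Williamson [10], stated so that second derivatives need not exist. The inequality $Z\le1$ in its proof is the central condition of [11].

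**Lemma 5.** *Let $K\subset\mathbb R^n$ be compact and convex, let $f_1,\dots,f_J$ be differentiable convex functions on $\mathbb R^n$, and let $c>0$. Suppose the following holds whenever $\mu$ is a probability vector with positive entries and $p$ minimizes $E_\mu[f]$ over $K$. With $A_j$ the derivative of $f_j$ at $p$, there are functions $H_j\ge0$ and a constant $\alpha>0$ such that, for $p+w\in K$,*

$$f_j(p+w)\ge f_j(p)+A_j(w)+H_j(w)-o(\|w\|^2)\qquad(w\to0),\tag{3.4}$$

$$E_\mu[H(w)]\ge\alpha\|w\|^2,\qquad E_\mu[A(w)^2]\le2c\,E_\mu[H(w)].\tag{3.5}$$

*Then for all weights $v_i$ and points $x_i\in K$ there is a $\hat y\in K$ such that, for every $j$,*

$$f_j(\hat y)\le\Delta_j:=-c\ln\sum_iv_ie^{-f_j(x_i)/c}.$$

**Proof.** Let $M(\nu)=\min_KE_\nu[f]$, which is continuous in $\nu$. Fix $\mu$ and $p$ as in the statement. Optimality gives $E_\mu[A(w)]\ge0$ whenever $p+w\in K$. By (3.4) and (3.5), $p$ is a strict local minimizer, and hence the only minimizer. By compactness, minimizers $p+w$ for $\nu$ tend to $p$ as $\nu\to\mu$.

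For such a $w$, put $h=E_\mu[H(w)]$ and $\chi^2=\sum_j(\nu_j-\mu_j)^2/\mu_j$. By Cauchy–Schwarz and (3.5), we have $E_\nu[A(w)]\ge-\chi\sqrt{2ch}$. Therefore

$$M(\nu)-E_\nu[f(p)]\ge-\chi\sqrt{2ch}+(1-o(1))h\ge-\bigl(c/2+o(1)\bigr)\chi^2.$$

The relative entropy satisfies $\mathrm{KL}(\nu\|\mu)=(1/2+o(1))\chi^2$. So the function $\Psi(\nu)=M(\nu)+c\sum_j\nu_j\ln\nu_j$ obeys

$$\Psi(\nu)\ge\sum_j\nu_j\bigl(f_j(p)+c\ln\mu_j\bigr)-o(\chi^2),\tag{3.6}$$

with equality at $\nu=\mu$.

Consider a segment of positive probability vectors, with affine parameter $s$. Since (3.6) holds at each of its points, $\Psi+\varepsilon s^2$ minus an affine function has no interior local maximum when $\varepsilon>0$. Hence $\Psi+\varepsilon s^2$ is convex, and so is $\Psi$. For a convex function, (3.6) implies the same inequality without the error term, for all positive $\nu$. Thus for each $x\in K$,

$$E_\nu[f(x)]+c\,\mathrm{KL}(\nu\|\mu)\ge E_\nu[f(p)].$$

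Choose $\nu_j=\mu_je^{(f_j(p)-f_j(x))/c}/Z$, where $Z$ normalizes. The inequality becomes $Z\le1$. Averaging over $x=x_i$ with weights $v_i$ gives $\sum_j\mu_je^{(f_j(p)-\Delta_j)/c}\le1$. Jensen's inequality then yields

$$\min_{x\in K}\sum_j\mu_j\bigl(f_j(x)-\Delta_j\bigr)\le0.$$

By continuity this holds for all probability vectors $\mu$. The sum is convex in $x$ and linear in $\mu$, so the minimax theorem provides $\hat y$. □

## 4 Polyhedral norms

The bound of Lemma 3 approaches $2R^2\ln N$ if all outcomes with $g_j\ne0$ are almost a full diameter from $p$. We use other outcomes, very close to $p$, to keep $p$ optimal. These must not notice a move in the direction $u$.

**Example 6.** Take the $1$-norm on $\mathbb R^3$ and a small $\delta>0$. The four outcomes

$$(\delta,-\delta,1-2\delta),\quad(-\delta,\delta,1-2\delta),\quad(\delta,\delta,-1+2\delta),\quad(-\delta,-\delta,-1+2\delta)$$

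lie in $B$. Their distances $D_j$ from $p=(0,0,-1+3\delta)$ are $2-3\delta$, $2-3\delta$, $3\delta$ and $3\delta$. The four sign vectors of $y_j-p$ sum to zero, so $p$ minimizes the expected loss when $\mu_j$ is proportional to $1/D_j$. For $u=(1,-1,0)$ we get $g=(2,-2,0,0)$, and so

$$V_N(B)\ge2(2-3\delta)^2\ln N.$$

Hence $\kappa_N(B)=2$. Note that the outcomes used are arbitrarily close to the two points $(0,0,\pm1)$. □

**Theorem 7.** *Let the unit ball $B$ be a polytope. For every $N\ge2$ the following hold.*

*(a) If $B$ is a parallelotope, then $\kappa_N(S)=1/2$ for every body $S$.*

*(b) Otherwise $\kappa_N(S)=2$ for some body $S$ not depending on $N$, and $\kappa_N(B)\ge9/8$. The regular hexagon has $\kappa_N(B)=9/8$.*

*(c) If $B$ is not linearly equivalent to a product of segments and polygons, then $\kappa_N(B)=2$.*

Let $\Phi$ be the set of linear functionals $\varphi$ for which $F_\varphi=\{x\in B:\varphi(x)=1\}$ is a facet of $B$. Then $\Phi=-\Phi$ and $\|x\|=\max_{\varphi\in\Phi}\varphi(x)$. Call two facets $F_\varphi,F_{\varphi'}$ *split* if there is a vector $u$ with $\varphi(u)>0>\varphi'(u)$ such that the members of $\Phi$ vanishing at $u$ span a space of dimension $n-1$.

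**Lemma 8.** *Suppose that $z\in F_\varphi$ and $z'\in F_{\varphi'}$ for two split facets. This holds in particular if $n\ge2$ and $[z,z']$ is an edge of $B$. If $D>0$ and the points $p$, $p+Dz$, $p+Dz'$ are interior to $S$, then $V_N(S)\ge2D^2\ln N$.*

**Proof.** For an edge, take $u=z-z'$. The functionals of the facets containing the edge vanish at $u$ and span a space of dimension $n-1$. Some facet contains $z$ but not $z'$, and another contains $z'$ but not $z$. These two are split by $u$.

For the main claim, we may move $z$ and $z'$ slightly into the relative interiors of their facets. Choose $a,a'>0$ with $a\varphi(u)+a'\varphi'(u)=0$. Let $\Phi_0$ consist of the members of $\Phi$ that vanish at $u$. This set is symmetric and spans all functionals vanishing at $u$. Hence there are $b_\psi\ge0$ with

$$a\varphi+a'\varphi'+\sum_{\psi\in\Phi_0}b_\psi\psi=0.\tag{4.1}$$

Pick $z_\psi$ in the relative interior of $F_\psi$, and pick $\delta>0$ so small that every $p+\delta z_\psi$ lies in $S$. Give the outcomes $p+Dz$, $p+Dz'$ and $p+\delta z_\psi$ probabilities proportional to $a/D$, $a'/D$ and $b_\psi/\delta$.

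Near $Dz$, $Dz'$ and $\delta z_\psi$, the norm coincides with $\varphi$, $\varphi'$ and $\psi$, respectively. By (4.1), the expected loss has gradient zero at $p$, so by convexity $p$ is a minimizer. Also (3.2) holds with no error term. Only the first two outcomes have $g_j\ne0$, and both have $D_j=D$. Lemma 3 gives the claim. □

The best case is $z=z'$. We next show that few polytopes avoid it.

**Lemma 9.** *If no two split facets meet, then $B$ is linearly equivalent to a product of segments and polygons.*

**Proof.** Let $\varphi_1,\dots,\varphi_n\in\Phi$ be linearly independent and all equal to $1$ at a point $z\in B$. Such a basis exists at every vertex. Let $e_1,\dots,e_n$ be the dual basis.

We claim that no $\psi=\sum_ka_k\varphi_k\in\Phi$ has $a_ia_j>0$ with $i\ne j$. Otherwise, put $u=a_je_i-a_ie_j$. The $n-1$ independent functionals $\psi$ and $\varphi_k$, $k\ne i,j$, vanish at $u$, while $\varphi_i(u)\varphi_j(u)<0$. So two facets through $z$ would be split.

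Consequently each member of $\Phi$ is either $\pm\varphi_i$, or $a\varphi_i-b\varphi_j$ with $a,b>0$ and $i\neq j$. In the second case call $i$ and $j$ *linked*. We show that each index $j$ is linked to at most one other.

Let $t\ge0$ be maximal with $z'=z-te_j\in B$. Some $\omega\in\Phi$ has $\omega(z')=1$ and $\omega(e_j)<0$. Replacing $\varphi_j$ by $\omega$ gives a basis whose members all equal $1$ at $z'$, so the claim applies to this basis as well. There are two cases.

- If $\omega=-\varphi_j$, a functional linking $j$ to another index would have two coefficients of the same sign in the new basis. So $j$ is linked to no index.
- If $\omega=a\varphi_i-b\varphi_j$, then $\varphi_j=(a\varphi_i-\omega)/b$. A functional linking $j$ to $k\ne i$ would have three nonzero coefficients in the new basis, two of them of the same sign. So $j$ is linked only to $i$.

The indices therefore fall into blocks of size one or two, and each member of $\Phi$ involves a single block. In the coordinates $\varphi_1,\dots,\varphi_n$, the ball $B$ is the corresponding product. □

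For the remaining products we need a short edge. We find it with the classical inscribed affine regular hexagon (see [12]).

**Lemma 10.** *If the unit ball of a normed plane is a polygon with at least six sides, then one of its sides has length at most $1$ in that norm.*

**Proof.** Let $a$ be a vertex. By continuity, some unit vector $b$ has $\|b-a\|=1$. The points $a,b,b-a,-a$ cut half of the boundary into three closed arcs. The endpoints $e,e'$ of each arc satisfy $\|e\|=\|e'\|=\|e-e'\|=1$.

A point of such an arc is a unit vector $se+te'$ with $s,t\ge0$, so $s+t\ge1$. The identity $(s+t)e=(se+te')+t(e-e')$ gives $s\le1$, and similarly $t\le1$. Hence the arc lies in the triangle with vertices $e,e',e+e'$, which has diameter $1$.

The closed half of the boundary contains at least four vertices. So one of the three arcs contains two vertices, and therefore a whole side. □

**Proof of Theorem 7.** Part (a) follows from Examples 2 and 4. Recall also that $\kappa_N\le2$ always.

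For (c), Lemma 9 gives a point $z$ common to two split facets. Apply Lemma 8 with $z'=z$, $p=-rz$ and $D=2r$, where $0<r<1$. Letting $r\to1$ gives $V_N(B)\ge8\ln N$, that is, $\kappa_N(B)=2$.

For (b), we may now assume that $B$ is a product of segments and polygons. As it is not a parallelotope, one factor has at least six sides. Take the side given by Lemma 10, together with a vertex in each other factor. This is an edge $[z,z']$ of $B$ of length at most $1$.

The triangle $\Theta$ with vertices $0,z,z'$ has diameter $1$. Its centroid $b$ is within distance $2/3$ of each vertex. Put

$$S=\operatorname{conv}\bigl(\Theta\cup(b+\tfrac13B)\bigr),\qquad S'=b+\tfrac23B.$$

These bodies have diameters $1$ and $4/3$. Both contain $\Theta$ and have $b$ in their interiors. For $0<D<1$, the triangle $(1-D)b+D\Theta$ is therefore interior to both. Lemma 8 with $D\to1$ shows that $V_N(S)$ and $V_N(S')$ are at least $2\ln N$. Hence $\kappa_N(S)=2$ and $\kappa_N(B)=\kappa_N(S')\ge9/8$. The matching upper bound for the hexagon is the next example. □

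**Example 11.** We first apply Lemma 5 to the probability simplex in $\mathbb R^3$, with $f_k(t)=t_k^2$ and $c=1/2$. At the minimizer, $\mu_kp_k$ equals a constant $\lambda>0$. We have $A_k(w)=2p_kw_k$, and we take $H_k(w)=w_k^2$. Since $\sum_kw_k=0$,

$$E_\mu[A(w)^2]=4\lambda\sum_kp_kw_k^2\le4\lambda\max_kw_k^2\le\lambda\Bigl(\sum_k|w_k|\Bigr)^2\le\lambda\sum_k\frac{w_k^2}{p_k}=E_\mu[H(w)].$$

So the hypotheses of the lemma hold.

Now represent the regular hexagon as the unit ball of the maximum norm on the plane $x_1+x_2+x_3=0$. Given weights $v_i$ and points $x_i\in B$, take $c=9/2$ and define

$$G_k(s)=-c\ln\sum_iv_ie^{-(s-x_{i,k})^2/c}.$$

For either sign, the vectors with coordinates $(1\mp x_{i,k})/3$ lie in the simplex. The preceding paragraph gives a point $t$ of the simplex with $9t_k^2\le G_k(\pm1)$ for all $k$. Hence

$$\sum_k\sqrt{G_k(\pm1)}\ge3.\tag{4.2}$$

The function $(s-r)^2-G_k(s)$ is convex in $s$, being $c$ times the logarithm of a sum of exponentials of affine functions. Also $0\le G_k(\pm1)\le4$. So the numbers $r\in[-1,1]$ for which this function is nonpositive on $[-1,1]$ form the interval

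$$I_k=\bigl[\,1-\sqrt{G_k(1)},\ -1+\sqrt{G_k(-1)}\,\bigr].$$

It is nonempty by the scalar result, since $c\ge2$. By (4.2), the three left endpoints have a nonpositive sum and the three right endpoints a nonnegative sum. We can therefore choose $\hat y_k\in I_k$ with $\sum_k\hat y_k=0$. For every $y\in B$,

$$\|y-\hat y\|^2\le\max_kG_k(y_k)\le\Delta(y).$$

Thus $B$ is $9/2$-realizable, and $\kappa_N(B)\le9/8$. □

A product of segments and polygons has exactly $n$ facets through each vertex. The unit ball of the $1$-norm has $2^{n-1}$. By Theorem 7(c), its constant is $2$ for all $n\ge3$.

## 5 Typical norms

The norms on $\mathbb R^n$ form a complete metric space under the distance

$$d(\|\cdot\|,\|\cdot\|')=\max_{x\ne0}\bigl|\ln(\|x\|/\|x\|')\bigr|.$$

An arbitrarily small change of the norm can create a short edge. A lower bound, on the other hand, survives all sufficiently small changes.

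**Lemma 12.** *For fixed $S$ and $N$, both $V_N(S)$ and $\kappa_N(S)$ are lower semicontinuous functions of the norm.*

**Proof.** Consider two norms at distance $\ln\lambda$, and mark quantities for the second by primes. The losses in the two norms differ by a factor of at most $\lambda^2$, and each expert has total loss at most $TR^2$ in the first. Running a learner for the second norm in the first game gives

$$V_{N,T}(S)\le\lambda^2V'_{N,T}(S)+(\lambda^4-1)TR^2.$$

So $V_{N,T}(S)$ is lower semicontinuous, and so is its supremum over $T$. The diameter is continuous in the norm. □

**Theorem 13.** *Let $n\ge2$. There is a dense $G_\delta$ set of norms on $\mathbb R^n$ for which*

$$V_N(S)=2R^2\ln N$$

*holds for every body $S$ and every $N\ge2$.*

**Proof.** Fix $S$, $N$ and $\varepsilon>0$. By Lemma 12, the norms with $\kappa_N(S)>2-\varepsilon$ form an open set. We show that it is dense.

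Start with any norm, and let $0<D<R$. There are a unit vector $z$ and a point $p$ such that $p$ and $p+Dz$ are interior to $S$. Let $\psi$ be a linear functional with $\psi(z)=1=\max_B\psi$. Choose symmetric full-dimensional polytopes $P_m\subset B$ converging to $B$, and put

$$Q_m=\operatorname{conv}\bigl(P_m\cup\{\pm(1+1/m)z\}\bigr).$$

On $Q_m$, the functional $\psi$ attains its maximum only at $(1+1/m)z$. Cut off this vertex and its opposite by setting

$$B_m=Q_m\cap\{|\psi|\le1+1/m-\delta_m\}.$$

Here $0<\delta_m<1/m$ is so small that the new facet on the positive side lies within $2/m$ of $z$. Since $n\ge2$, that facet contains an edge $[z_m,z_m']$ of $B_m$.

The norms with unit balls $B_m$ converge to the given norm, and $z_m,z_m'\to z$. For large $m$, Lemma 8 gives $V_N(S)\ge2D^2\ln N$ in these norms, while the diameter of $S$ tends to $R$. Taking $D$ close to $R$ proves density.

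Intersect these open dense sets over all $N$, all rational $\varepsilon>0$, and all full-dimensional polytopes $S$ with rational vertices. By Baire's theorem the intersection is a dense $G_\delta$. Every body contains such polytopes with diameter arbitrarily close to its own. Monotonicity of $V_N$ gives the lower bound for all bodies, and Example 1 gives the upper bound. □

## 6 The $q$-norms

Let $B_q^n$ be the unit ball of the $q$-norm on $\mathbb R^n$, with losses measured in that norm. Our lower bound does not require corners. For $q>2$ the unit sphere is flat to second order at the coordinate vectors, and this suffices.

**Theorem 14.** *Let $2<q<\infty$, $n\ge2$ and $\gamma=n^{-1/q}$. For every $N\ge2$,*

$$\kappa_N(B_q^n)\ge\max\Bigl\{\frac{1+\gamma^2}{(1+\gamma)^2},\ 2-6\sqrt\gamma\Bigr\}.$$

*In particular, $\kappa_N(B_q^n)>1/2$, and $\kappa_N(B_q^n)\to2$ as $n\to\infty$.*

**Proof.** Let $u=(\gamma,\dots,\gamma)$, which is a unit vector. For $0<\delta<1$, put $p=-(1-\delta)u$ and $D=2-\delta$. With $e_j$ the coordinate vectors, use the outcomes

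$$y_0=u,\qquad y_j=p-\delta e_j\quad(1\le j\le n).$$

All of them lie in $B_q^n$, and $p$ is interior. Give $y_0$ probability proportional to $\gamma\delta$, and each other outcome probability proportional to $D/n$.

The gradient of $\frac12\|\cdot\|_q^2$ at $y_0-p=Du$ has all coordinates equal to $D\gamma^{q-1}=D/(n\gamma)$. At $y_j-p$ it is $-\delta e_j$. These gradients have mean zero, so $p$ minimizes the expected loss.

For small $|s|$ we have $\|y_0-p-su\|_q=D-s$. For $j\ge1$,

$$\|y_j-p-su\|_q=\bigl((\delta+\gamma s)^q+(n-1)|\gamma s|^q\bigr)^{1/q}=\delta+\gamma s+O(|s|^q).$$

Since $q>2$, condition (3.2) holds with $g_0=1$ and $g_j=-\gamma$. As $R=2$, Lemma 3 gives

$$\kappa_N(B_q^n)\ge\frac{\gamma\delta D^2+D\delta^2\gamma^2}{2(\gamma\delta+D\gamma^2)}=\frac{D\delta(D+\gamma\delta)}{2(\delta+\gamma D)}.$$

For $\delta=2\gamma/(1+\gamma)$, the right-hand side equals $(1+\gamma^2)/(1+\gamma)^2$. For $\delta=\sqrt\gamma$, it is at least

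$$\frac{D^2}{2(1+\delta D)}\ge\frac{2(1-\delta)}{1+2\delta}\ge2-6\delta.\qquad\square$$

For $1<q\le2$, the loss for an outcome near $p$ is curved in every direction, so such outcomes can no longer hold $p$ in place for free. We show that from $q=3/2$ on, their cost cancels the entire gain.

**Theorem 15.** *Let $n\ge1$ and $N\ge2$. If $3/2\le q\le2$, then $\kappa_N(B_q^n)=1/2$. For smaller exponents,*

$$\kappa_N(B_q^n)\le\begin{cases}\dfrac{2}{8q-7},&1<q\le5/4,\\[2ex]\dfrac1{8(q-1)(2-q)},&5/4\le q\le3/2.\end{cases}$$

*All these upper bounds are achieved with predictions in $B_q^n$.*

**Proof.** Write $\|\cdot\|$ for the $q$-norm. Let $\varphi_z$ be its derivative at $z\ne0$, and put $\varphi_0=0$. Then $\varphi_z(z)=\|z\|$ and $|\varphi_z(w)|\le\|w\|$. Set $\rho=\min\{q-1,1/2\}$. We first show that for fixed $z$, as $w\to0$,

$$\|z+w\|^2\ge\|z\|^2+2\|z\|\varphi_z(w)+\rho\|w\|^2+(1-\rho)\varphi_z(w)^2-o(\|w\|^2).\tag{6.1}$$

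This comes from the standard computation behind the uniform convexity of the $q$-norm (cf. [13]), with the rank-one term retained. The case $z=0$ is clear. At a point $x\ne0$ with $x_k\ne0$ whenever $w_k\ne0$, half the second derivative of $\|\cdot\|^2$ in direction $w$ is

$$(2-q)\varphi_x(w)^2+(q-1)\|x\|^{2-q}\sum_{k:w_k\ne0}|x_k|^{q-2}w_k^2.$$

By Hölder's inequality this is at least $(2-q)\varphi_x(w)^2+(q-1)\|w\|^2$, and hence at least $(1-\rho)\varphi_x(w)^2+\rho\|w\|^2$. On the segment from $z$ to $z+w$, with $\|w\|<\|z\|$, the formula applies at all but finitely many points, and the first derivative is absolutely continuous. Integrating twice, and using the continuity of $\varphi_x$ at $x=z$, gives (6.1).

Next define

$$\frac1C=\min_{r\ge1/2}\,(r^2-4\rho r+4\rho)=\begin{cases}1/4+2\rho,&\rho\le1/4,\\4\rho(1-\rho),&\rho\ge1/4.\end{cases}$$

We claim that for $0\le D\le2$ and $|g|\le1$,

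$$D^2g^2+4C\rho\,D(1-D)\le C\bigl(\rho+(1-\rho)g^2\bigr).\tag{6.2}$$

Both sides are affine in $g^2$, so it suffices to check $g^2=0$ and $g^2=1$. The first case is $4D(1-D)\le1$. The second is clear for $D=0$. For $D>0$, divide by $CD^2$ and use the definition of $C$ with $r=1/D$.

Now take finitely many outcomes $y_j\in K=B_q^n$, and let $f_j(x)=\|y_j-x\|^2$. We verify the hypotheses of Lemma 5 with $c=2C$. Let $p$ minimize $E_\mu[f]$ over $K$, and write $D_j=\|y_j-p\|\le2$ and $\varphi_j=\varphi_{y_j-p}$. By (6.1), condition (3.4) holds with

$$A_j(w)=-2D_j\varphi_j(w),\qquad H_j(w)=\rho\|w\|^2+(1-\rho)\varphi_j(w)^2.$$

The first part of (3.5) holds with $\alpha=\rho$.

Moving $p$ towards the origin cannot decrease the expected loss, so $\sum_j\mu_jD_j\varphi_j(p)\ge0$. Also $\varphi_j(p)=\varphi_j(y_j)-D_j\le1-D_j$. Together these give

$$E_\mu[D(1-D)]\ge0.\tag{6.3}$$

For $w\ne0$, apply (6.2) with $D=D_j$ and $g=\varphi_j(w)/\|w\|$, and average over $j$. By (6.3), the second term on the left can be dropped. We obtain

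$$E_\mu[A(w)^2]\le4C\,E_\mu[H(w)],$$

which is the second part of (3.5).

By Lemma 5, for any weights and experts' predictions, some $\hat y\in K$ satisfies $\|y_j-\hat y\|^2\le\Delta(y_j)$ for all the chosen outcomes. These are closed conditions on the compact set $K$, so a single $\hat y$ works for all $y\in K$. Thus $B_q^n$ is $2C$-realizable, and $\kappa_N(B_q^n)\le C/2$.

Substituting the value of $C$ gives the stated upper bounds. For $q\ge3/2$ we have $C=1$, and Example 4 gives equality. □

The equality $\kappa_N(B_q^n)=1/2$ cannot extend to all $q\in(1,2]$. Fix $n\ge3$. We have $B_1^n\subset B_q^n$, and the $q$-norm tends to the $1$-norm as $q\downarrow1$. Theorem 7(c) and Lemma 12 therefore give $\kappa_N(B_q^n)\to2$.

At the other end of the interval, Theorems 14 and 15 show that the constant is discontinuous at $q=2$ in every dimension $n\ge2$. In the limit of large dimension, it jumps there from $1/2$ to $2$.
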